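\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}

\title{Stability of Linear MPC Is Undecidable Exactly Below the Terminal Decrease Fraction $N/(N+1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained linear-quadratic model predictive control is stable by design when a stabilizing linear controller keeps the terminal set admissible and invariant and decreases the terminal cost by the stage cost. We require a decrease by only a fraction $\theta$ of the stage cost and determine, for every horizon $N$, where undecidability begins. If $\theta\ge N/(N+1)$, every closed loop is exponentially stable on its feasible set. For every smaller fraction, global asymptotic stability is undecidable, the dimensions being part of the instance. For stable plants with only input constraints and a positive multiple of the Lyapunov terminal weight, the exact threshold is $(N-1)/N$. The hard instances have nilpotent plants and identity stage weights, are feasible at every state, and are locally exponentially stable.
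\end{abstract}

\section{Introduction}

A model predictive controller need not stabilize its plant. The usual remedy is a terminal set and a terminal cost, chosen so that an auxiliary controller decreases the terminal cost by at least the stage cost \cite{RawlingsMuske1993,MayneEtAl2000}. Without such a design, stability has to be verified afterwards, and L\"ofberg recently proved that no algorithm can always do this for constrained linear MPC \cite{Lofberg2026}. He names the designs satisfying the terminal conditions as a subclass that escapes his theorem. This raises the question of how close to that subclass the theorem can be pushed. If a correct terminal weight is reduced by one percent, is stability still automatic, is it decidable, or is it already undecidable?

To state the question precisely, let the plant be
\[
 x_{k+1}=Fx_k+Gu_k,
\]
and write $\|x\|_M^2=x\tp Mx$. At time $k$ the controller chooses a \emph{plan} $\xi=(x_{0|k},\ldots,x_{N|k},u_{0|k},\ldots,u_{N-1|k})$ minimizing
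\begin{subequations}
\label{eq:mpc}
\begin{equation}
 J(\xi)=\sum_{i=0}^{N-1}\bigl(\|x_{i|k}\|_Q^2+\|u_{i|k}\|_R^2\bigr)+\|x_{N|k}\|_P^2
\end{equation}
subject to
\begin{align}
 &x_{0|k}=x_k,\qquad x_{N|k}\in\mathcal X_f,\\
 &x_{i+1|k}=Fx_{i|k}+Gu_{i|k},\quad 0\le i<N,\\
 &(x_{i|k},u_{i|k})\in\mathcal Z,\quad 0\le i<N,
\end{align}
\end{subequations}
and applies $u_k=u_{0|k}$. Here $Q,P\succeq0$, $R\succ0$, and $\mathcal Z,\mathcal X_f$ are polyhedra containing the origin. On the set $\mathcal X_N$ of feasible states the optimal plan is unique. As in \cite{Lofberg2026}, the \emph{stability decision problem} takes rational data of arbitrary dimensions. It asks whether $\mathcal X_N$ is invariant, all trajectories in $\mathcal X_N$ converge to the origin, and the origin is Lyapunov stable relative to $\mathcal X_N$.

For $\alpha,\beta\ge0$, let $\mathcal C_N(\alpha,\beta)$ be the class of horizon-$N$ instances that are supplied with a gain $K$ such that $F_K=F+GK$ is Schur stable and
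\begin{subequations}
\label{eq:terminal}
\begin{gather}
 (x,Kx)\in\mathcal Z,\quad F_Kx\in\mathcal X_f
 \quad\text{for all }x\in\mathcal X_f,
 \label{eq:invariance}\\
 P-F_K\tp PF_K\succeq\alpha Q+\beta K\tp RK.
 \label{eq:decrease}
\end{gather}
\end{subequations}
For rational data these conditions can be checked exactly. The standard design is $\alpha=\beta=1$, and multiplying its terminal weight by $\theta$ gives $\alpha=\beta=\theta$.

We settle the decision problem on every one of these classes. If
\begin{equation}
 \alpha\ge\frac{N-1}{N}
 \qquad\text{and}\qquad
 \beta\ge\frac{N}{N+1},
 \label{eq:threshold}
\end{equation}
then every instance is exponentially stable. If either inequality fails, the problem is undecidable. Thus the standard decrease condition has a margin that does not depend on the plant, and undecidability starts exactly where this margin ends. A terminal weight that is one percent too small is always safe for $N\le99$, and gives an undecidable problem for each $N\ge100$.

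\section{Known results on the two sides}

The negative results go back to saturated linear systems. Let $\B_n=[-1,1]^n$, and let $\sat$ be the Euclidean projection onto $\B_n$, which clips each component. For $A\in\Q^{n\times n}$, consider
\begin{equation}
 z_{k+1}=\sat(Az_k),\qquad z_0\in\R^n.
 \label{eq:source}
\end{equation}

\begin{theorem}[Blondel, Bournez, Koiran, and Tsitsiklis \cite{BlondelEtAl2001}]
\label{thm:source}
No algorithm decides, given $n$ and $A\in\Q^{n\times n}$, whether the origin of \eqref{eq:source} is globally asymptotically stable.
\end{theorem}

Near the origin, \eqref{eq:source} is linear. Schur stability of $A$ is therefore necessary, and it is decidable. Hence Theorem~\ref{thm:source} remains true for Schur stable $A$.

L\"ofberg \cite{Lofberg2026} realizes \eqref{eq:source} by horizon-one MPC with $Q=R=P=I$ under three kinds of constraints. With mixed state-input constraints he also obtains undecidability in fixed dimensions. His reductions impose no decrease condition on the terminal cost. We reuse one of his devices, which makes a bounded input equal to a saturation by penalizing a mismatch in an auxiliary state. Under \eqref{eq:decrease}, however, this device attenuates the signal by a factor depending on $A$. The main task is to restore the signal exactly without violating \eqref{eq:decrease}.

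On the positive side, terminal costs that only approximately satisfy the decrease condition are treated in \cite{GrimmEtAl2005,GrueneRantzer2008,KoehlerEtAl2023}. These results cover nonlinear plants. Their tolerances depend on controllability or detectability constants of the plant, and they improve as the horizon grows. A fractional decrease also appears in \cite[Property~4]{PerezEtAl2026}, where the terminal cost is scaled up until the full decrease is recovered. Another recent relaxation asks for the decrease only at reachable terminal states \cite{Rethinking2026}. Condition \eqref{eq:threshold} is of a different kind: it involves no constant of the plant, and it tightens as the horizon grows. Its value $\beta=1/2$ at $N=1$ recalls the classical gain margin of optimal regulators; see \cite{AndersonMoore1990}, and \cite{MagniSepulchre1997} for receding-horizon control. We are not aware of an earlier statement of \eqref{eq:threshold} for general $N$, or of an undecidability result under a terminal decrease condition.

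\section{The stability decision problem is trivial or undecidable}

\begin{theorem}[Exact boundary of undecidability]
\label{thm:main}
Fix an integer $N\ge1$ and numbers $\alpha,\beta\ge0$.
\begin{enumerate}
\item If \eqref{eq:threshold} holds, then for every instance in $\mathcal C_N(\alpha,\beta)$, with real data allowed, $\mathcal X_N$ is invariant and there are $C>0$ and $\lambda\in(0,1)$ such that
\[
 \|x_k\|\le C\lambda^k\|x_0\|
 \quad\text{for all }x_0\in\mathcal X_N,\ k\ge0.
\]
\item If \eqref{eq:threshold} fails, the stability decision problem on $\mathcal C_N(\alpha,\beta)$ is undecidable. This holds already for locally exponentially stable instances with $F$ nilpotent, $Q=I$, $R=I$, and no constraints other than unit bounds on input components.
\end{enumerate}
\end{theorem}

\begin{proof}
The classes shrink as $\alpha$ and $\beta$ increase. For the first part it therefore suffices to treat equality in \eqref{eq:threshold}, which is Proposition~\ref{prop:stable}. For the second part, increase $\alpha$ and $\beta$ to positive rationals for which \eqref{eq:threshold} still fails, and apply Theorem~\ref{thm:hard}.
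\end{proof}

The classical design for stable plants \cite{RawlingsMuske1993} uses $K=0$, so only the first inequality in \eqref{eq:threshold} matters.

\begin{corollary}[Scaled Lyapunov terminal weight]
\label{cor:lyapunov}
Fix $N\ge1$ and a rational $\theta>0$. Consider instances with $F$ Schur stable, only input constraints, and $P=\theta P_L$, where $P_L-F\tp P_LF=Q$. If $\theta\ge(N-1)/N$, all of them are globally exponentially stable. Otherwise their global asymptotic stability is undecidable, already for $F$ nilpotent, $Q=I$, $R=I$, and the constraint $\|u\|_\infty\le1$.
\end{corollary}

\begin{proof}
These instances are feasible at every state and belong to $\mathcal C_N(\theta,1)$ with $K=0$. Apply the first part of Theorem~\ref{thm:main} and case (S) of Theorem~\ref{thm:hard}.
\end{proof}

The rest of this section proves the stable half of Theorem~\ref{thm:main}.

\subsection{A nonincreasing part of the optimal cost}

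We first record a standard bound.

\begin{lemma}[Linear growth of the optimal plan]
\label{lem:growth}
For every instance of \eqref{eq:mpc} there is a constant $C_0$ such that the optimal plan at $x\in\mathcal X_N$ has norm at most $C_0\|x\|$.
\end{lemma}

\begin{proof}
After eliminating the states, the constraints read $H\mathbf u\le h+H'x$, where $h\ge0$ because the zero plan is feasible at $x=0$. Hoffman's bound \cite{Hoffman1952} states that the distance from a point to a nonempty set $\{\mathbf u:H\mathbf u\le d\}$ is at most a constant, depending only on $H$, times the norm of its constraint violation. The violation of $\mathbf u=0$ is at most $\|H'x\|$. Some feasible plan therefore has cost $O(\|x\|^2)$. Since $R\succ0$, the optimal inputs are $O(\|x\|)$, and so are the optimal states.
\end{proof}

For the rest of this section, take $\alpha=(N-1)/N$ and $\beta=N/(N+1)$. Let $x_{i|k},u_{i|k}$ denote the optimal plan at time $k$, and let $V_k$ be its cost. Put
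\[
 u_{N|k}=Kx_{N|k},\qquad x_{N+1|k}=F_Kx_{N|k}.
\]
By \eqref{eq:invariance}, the shifted plan with states $x_{i+1|k}$ and inputs $u_{i+1|k}$ is feasible at $x_{k+1}=x_{1|k}$. In particular, $\mathcal X_N$ is invariant. The revision $\delta_k$ of the plan has components
\begin{align*}
 \delta x_{i|k}&=x_{i|k+1}-x_{i+1|k}, &&0\le i\le N,\\
 \delta u_{i|k}&=u_{i|k+1}-u_{i+1|k}, &&0\le i<N.
\end{align*}
It obeys the plant equation, with $\delta x_{0|k}=0$.

The optimal cost can increase, because a stage is undercharged until it enters the horizon. Once inside, however, a predicted input is revised at most $N$ times before it is applied, and a predicted state at most $N-1$ times. Each revision lowers the cost by at least its square, as does paying for the stage in the end. To keep account of this, define $W_k=V_k-S_k$, where
\[
 S_k=\|x_{0|k}\|_Q^2+\sum_{i=1}^{N-1}\frac{\|x_{i|k}\|_Q^2}{i}
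 +\sum_{i=0}^{N-1}\frac{\|u_{i|k}\|_R^2}{i+1}.
\]
All coefficients in $S_k$ are at most one, so $0\le W_k\le V_k$.

\begin{lemma}[Dissipation inequality]
\label{lem:dissipation}
Let
\[
 \Delta^x_{i|k}=\frac{x_{i|k+1}}{i}-\frac{x_{i+1|k}}{i+1},\qquad
 \Delta^u_{i|k}=\frac{u_{i|k+1}}{i+1}-\frac{u_{i+1|k}}{i+2}.
\]
Along every closed-loop trajectory in $\mathcal X_N$,
\begin{align}
 W_k-W_{k+1}\ge{}&\|\delta x_{N|k}\|_P^2
 +\sum_{i=1}^{N-1}i(i+1)\|\Delta^x_{i|k}\|_Q^2\notag\\
 &+\sum_{i=0}^{N-1}(i+1)(i+2)\|\Delta^u_{i|k}\|_R^2.
 \label{eq:dissipation}
\end{align}
\end{lemma}

\begin{proof}
Let $\xi$ be the optimal plan at time $k+1$ and $\tilde\xi$ the shifted plan. The feasible set is convex, so $\nabla J(\xi)\tp(\tilde\xi-\xi)\ge0$. Since $J$ is a quadratic form, this gives
\[
 V_{k+1}+J(\delta_k)\le J(\tilde\xi).
\]
By \eqref{eq:decrease},
\begin{align*}
 J(\tilde\xi)\le{}&V_k-\|x_{0|k}\|_Q^2-\|u_{0|k}\|_R^2\\
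 &+\frac{\|x_{N|k}\|_Q^2}{N}+\frac{\|u_{N|k}\|_R^2}{N+1}.
\end{align*}
Combine the two inequalities, add $S_{k+1}-S_k$, and use $x_{0|k+1}=x_{1|k}$. The result is
\begin{align*}
 W_k-W_{k+1}\ge{}&J(\delta_k)
 +\sum_{i=1}^{N-1}\Bigl(\frac{\|x_{i|k+1}\|_Q^2}{i}-\frac{\|x_{i+1|k}\|_Q^2}{i+1}\Bigr)\\
 &+\sum_{i=0}^{N-1}\Bigl(\frac{\|u_{i|k+1}\|_R^2}{i+1}-\frac{\|u_{i+1|k}\|_R^2}{i+2}\Bigr).
\end{align*}
Pair each bracket with the corresponding term of $J(\delta_k)$. The identity
\[
 \|p-q\|^2+\frac{\|p\|^2}{j}-\frac{\|q\|^2}{j+1}
 =j(j+1)\Bigl\|\frac pj-\frac q{j+1}\Bigr\|^2,
\]
valid for every quadratic form, then yields \eqref{eq:dissipation}.
\end{proof}

\subsection{Exponential stability at the threshold}

The right side of \eqref{eq:dissipation} does not contain the current state. Convergence comes instead from the Schur stability of $F_K$.

\begin{proposition}[Stability with a partial decrease]
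\label{prop:stable}
Every instance in $\mathcal C_N\bigl(\frac{N-1}{N},\frac{N}{N+1}\bigr)$ is exponentially stable on $\mathcal X_N$ in the sense of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
Call a sequence indexed by $k$ \emph{small} if the sum of its squared norms is at most a constant times $\|x_0\|^2$, uniformly over $x_0\in\mathcal X_N$. By Lemma~\ref{lem:growth}, the initial plan is $O(\|x_0\|)$ and $W_0=O(\|x_0\|^2)$. Summing \eqref{eq:dissipation} shows that $P^{1/2}\delta x_{N|k}$ and all $\Delta^u_{i|k}$ are small.

The terminal states satisfy
\begin{equation}
 x_{N|k+1}=F_Kx_{N|k}+\delta x_{N|k}.
 \label{eq:terminal-recursion}
\end{equation}
Let $d_k$ be the component of $\delta x_{N|k}$ orthogonal to $\ker P$; it is small. If $Px=0$, then \eqref{eq:decrease}, $\beta>0$, and $R\succ0$ force $PF_Kx=0$ and $Kx=0$. Thus $KF_K^j$ vanishes on $\ker P$ for all $j\ge0$, and
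\[
 u_{N|k}=KF_K^kx_{N|0}+\sum_{j=0}^{k-1}KF_K^{k-1-j}d_j.
\]
This sequence is small because $F_K$ is Schur stable. From
\[
 u_{i|k+1}=\frac{i+1}{i+2}\,u_{i+1|k}+(i+1)\Delta^u_{i|k}
\]
and downward induction on $i$, every $u_{i|k}$ is small.

It follows that every $\delta u_{i|k}$ is small. So is every $\delta x_{i|k}$, by the plant equation and $\delta x_{0|k}=0$. Now \eqref{eq:terminal-recursion} shows that $x_{N|k}$ is small. A second downward induction, using $x_{i|k+1}=x_{i+1|k}+\delta x_{i|k}$, shows that $x_k=x_{0|k}$ is small.

We have proved $\sum_{k\ge0}\|x_k\|^2\le C_1\|x_0\|^2$ on $\mathcal X_N$ for some $C_1>1$. Applied with $x_k$ as the initial state, this shows that the tails $\Sigma_k=\sum_{j\ge k}\|x_j\|^2$ satisfy $\Sigma_k\le C_1(\Sigma_k-\Sigma_{k+1})$. Hence
\[
 \|x_k\|^2\le\Sigma_k\le C_1(1-1/C_1)^k\|x_0\|^2.\qedhere
\]
\end{proof}

\section{Undecidability below the threshold}

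Fix $N$ and positive rationals $\alpha,\beta$ for which \eqref{eq:threshold} fails. We treat two cases together, according to whether states or inputs are undercharged:
\begin{align*}
 \text{(S)}\quad&\alpha<\tfrac{N-1}{N}, &&\text{with }\theta=\alpha,\ m=N;\\
 \text{(I)}\quad&\beta<\tfrac{N}{N+1}, &&\text{with }\theta=\beta,\ m=N+1.
\end{align*}
In both cases $m\ge2$ and $0<\theta<1-1/m$.

We first turn the deficit into an amplifier with gain slightly above one. We then build a periodic plant that runs the amplifier many times and performs one saturation per period. The period is finally removed by enlarging the state.

\subsection{Amplification by projections}

Consider a pair $(a,b)$ with cost $wa^2+b^2$. Think of $b$ as a stored signal and of $a$ as a charge that is due at a fixed time. The weight $w$ is $\theta$ while that time lies beyond the horizon, and one afterwards. A \emph{move} with parameters $w>0$ and $r$ replaces $(a,b)$ by
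\begin{equation}
 (\bar a,b^+)=(a+s,\ b-wrs).
 \label{eq:move}
\end{equation}
The move is \emph{ideal} if $s$ minimizes $w\bar a^2+(b^+)^2$.

\begin{lemma}[A round with gain above one]
\label{lem:round}
There are an integer $L\ge1$ and rationals $r_1,\ldots,r_\ell$, where $\ell=L+m-1$, with the following property. Let $w_j=\theta$ for $j\le L$ and $w_j=1$ for $j>L$. Starting from $a=0$, the ideal moves with parameters $(w_j,r_j)$, $j=1,\ldots,\ell$, multiply $b$ by a rational $g>1$.
\end{lemma}

\begin{proof}
Stationarity in an ideal move gives $\bar a=rb^+$, while \eqref{eq:move} gives $wr\bar a+b^+=wra+b$. Thus $b^+=(b+wra)/(1+wr^2)$. With $r_0=0$, the total factor is
\[
 g=\prod_{j=1}^{\ell}\frac{1+w_jr_jr_{j-1}}{1+w_jr_j^2}.
\]
Choose $L$ with $\theta(1+1/L)<1-1/m$. Put $r_j=h\rho_j$, where $\rho_j=j/L$ for $0\le j\le L$ and $\rho_{L+i}=1-i/m$ for $1\le i<m$. As $h\to0$,
\begin{align*}
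 g&=1-h^2\sum_{j=1}^{\ell}w_j\rho_j(\rho_j-\rho_{j-1})+O(h^4)\\
 &=1+\frac{h^2}{2}\Bigl(1-\frac1m-\theta\,\frac{L+1}{L}\Bigr)+O(h^4).
\end{align*}
Every sufficiently small rational $h>0$ gives $g>1$.
\end{proof}

For example, $m=2$, $\theta=1/5$, $L=1$, and $h=1/2$ give $g=120/119$. The first $L$ moves use the familiar fact that many small projections rotate a vector with little loss; see, e.g., \cite{AharonovVardi1980}. The gain arises when $w$ jumps from $\theta$ to one. Only $m-1$ moves then remain for rotating back, and this limit produces the threshold $1-1/m$.

\subsection{A periodic plant}

A controller with $N>1$ could plan several moves jointly, and its moves would then not be ideal. We prevent this by following each move with a large penalty, which can be cancelled only by another input $N-1$ steps later. That input lies within the horizon for the current move, but not for any later one.

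We will use that every rational matrix $M\succeq0$ has a computable factorization $M=B\tp B$ with $B$ rational and rectangular. Indeed, symmetric elimination writes $M=\sum_i d_il_il_i\tp$ with rational $l_i$ and $d_i\ge0$, and each $d_i$ is a sum of four rational squares by Lagrange's theorem.

Let $A\in\Q^{n\times n}$ be given. Choose a rational $\mu>0$ with $\alpha\mu^2A\tp A\preceq I$, and a rational $B$ with
\begin{equation}
 \alpha\bigl(\mu^2A\tp A+B\tp B\bigr)=I.
 \label{eq:isometry}
\end{equation}
Set $\omega=\alpha$ if $N=1$ and $\omega=1$ otherwise. Choose an integer $D\ge1$ with
\begin{equation}
 \mu g^D>1+3/\omega.
 \label{eq:rounds}
\end{equation}
Two further parameters, a rational $\eps>0$ and a rational matrix $E$ with $n$ columns, are chosen later.

The plant has phases $t=0,\ldots,T$, repeated cyclically, where $T=2N+D\ell$. The phases $N,\ldots,N+D\ell-1$ are \emph{move phases}. They form $D$ consecutive rounds of length $\ell$. At every phase the state contains $n$ identical \emph{channels}, each with state vector
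\[
 (\eps a,\ \eps b,\ \eps c_1,\ldots,\eps c_{N-1},\ e,\ y).
\]
We describe the dynamics in terms of the \emph{registers} $a,b,c_i,e,y$. The factors $\eps$ make storage cheap under the identity weight. At phase $0$ the state has one more block $q$, which is discarded in the next step.

At a phase $t<T$, each channel has the following inputs:
\begin{itemize}
\item an input $\eps v\in[-1,1]$;
\item at move phases, an input $\eps s\in[-1,1]$, with $s=0$ understood at all other phases;
\item in case (I), at the last phase of a round, an unconstrained input $p$.
\end{itemize}
At the $j$th phase of a round, $(\bar a,b^+)$ is given by \eqref{eq:move} with parameters $(w_j,r_j)$. At the other phases $t<T$, $(\bar a,b^+)=(a,b)$. With $c_0=s$, the remaining updates are
\begin{subequations}
\label{eq:channel}
\begin{align}
 c_i^+&=c_{i-1},\qquad 1\le i<N,\\
 e^+&=(c_{N-1}-v)/\eps,\\
 (a^+,y^+)&=
 \begin{cases}
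 (0,\ \bar a),&\text{end of a round, (S)},\\
 (0,\ (\bar a-p)/\eps),&\text{end of a round, (I)},\\
 (\bar a,\ 0),&\text{otherwise}.
 \end{cases}
\end{align}
\end{subequations}
The registers $e$ and $y$ incur a cost but affect no later state.

At phase $T$ the only input is $z\in\B_n$. Let $\mathbf b\in\R^n$ collect the $b$-registers of the channels. The update is
\begin{equation}
 \mathbf b^+=z,\qquad q^+=(\mu A\mathbf b-z,\ B\mathbf b,\ Ez),
 \label{eq:gate}
\end{equation}
and all other registers are set to zero. This defines a rational periodic linear plant $x^+=F_tx+G_tu$. Its stage cost is $\|x\|^2+\|u\|^2$.

The terminal controller $u=K_tx$ sets $p=a$ wherever $p$ is present, and sets all other inputs to zero. It respects the bounds at every state, and it vanishes in case (S). Under this controller, and also under zero input, we have $z=0$. The state therefore vanishes two steps after phase $T$. Define the rational terminal weight $P_t$ by the finite sum
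\begin{equation}
 x\tp P_tx=\sum_{i\ge0}\bigl(\alpha\|x_i\|^2+\beta\|u_i\|^2\bigr),
 \label{eq:tail}
\end{equation}
taken along the trajectory of the terminal controller from $x_0=x$ at phase $t$. The MPC problem at phase $t$ uses the terminal weight $P_{t+N}$, with phases counted modulo $T+1$.

By \eqref{eq:isometry}, the block $q^+$ in \eqref{eq:gate} contributes exactly $\|\mathbf b\|^2$ to \eqref{eq:tail}. Consequently $P_t$ does not depend on $E$ and does not couple different channels. The register $b$ of a channel enters it only through the term
\begin{equation}
 \bigl(1+\alpha\eps^2(T-t+1)\bigr)b^2.
 \label{eq:b-weight}
\end{equation}

\subsection{Exact realization of the saturated system}

From a move phase, the horizon ends before phase $T$. The MPC problem there separates into $n$ identical channel problems. Apart from an additive constant, each depends on the current state only through $\zeta=(a,b,c_1,\ldots,c_{N-1})$.

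Define the \emph{reference run} as the closed-loop run of one channel through all move phases, with the bounds removed, from $\zeta=(0,1,0,\ldots,0)$. Let $\gamma(\eps)$ be its final value of $b$. For rational $\eps$, this run and all its optimal plans are rational and can be computed by solving linear equations.

\begin{lemma}[The controller performs the ideal moves]
\label{lem:limit}
As $\eps\to0$, we have $\gamma(\eps)\to g^D$, and all inputs $\eps s$ and $\eps v$ in all optimal plans of the reference run tend to zero.
\end{lemma}

\begin{proof}
Consider the unconstrained channel problem at a move phase $k$, the $j$th of its round. The round ends at $\tau=k+\ell-j$. Extend each plan beyond the horizon by the terminal controller, and write $s(t),e(t),\ldots$ for its values at phase $t$. By \eqref{eq:tail}, the objective is the sum of $b(T)^2$ and the weighted squares of all channel states and inputs up to phase $T$. The weight is one before phase $k+N$. From phase $k+N$ on, it is $\alpha$ for states and $\beta$ for inputs.

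We make an invertible change of decision variables. Keep $s(k)$. For the later move phases in the horizon, use $\sigma(t)=s(t)/\eps$. For $k\le t<k+N$, use $e(t+1)$ in place of $v(t)$, and use $y(t+1)$ in place of $p(t)$ when that input is present. Then
\begin{equation}
\begin{aligned}
 v(t)&=c_{N-1}(t)-\eps e(t+1),\\
 p(t)&=\bar a(t)-\eps y(t+1).
\end{aligned}
\label{eq:substitution}
\end{equation}
For $k+N\le t<T$ the terminal controller has $s(t)=v(t)=0$, so
\[
 e(t+1)=s(t-N+1)/\eps,\qquad t-N+1>k.
\]
Each of these values is zero or one of the variables $\sigma$. Every $\sigma$ occurs exactly once, since the last move phase is $T-N-1$. In case (I), $p(t)=a(t)$ gives $y(t+1)=0$ at the round ends $t\ge k+N$.

All divisions by $\eps$ have now disappeared. Up to a constant, the objective is a quadratic form in $\zeta$ and the new variables, with coefficients polynomial in $\eps$.

Set $\eps=0$ in this form. The components $\eps a,\eps b,\eps c_i,\eps s,\eps v$ vanish, and so do all moves after phase $k$. Thus $\bar a(\tau)=a+s(k)$, all later round ends have $\bar a=0$, and $b(T)=b-w_jr_js(k)$. In case (S), $\bar a(\tau)$ is charged as the state $y(\tau+1)$, which has weight one exactly when $\tau+1<k+N$. In case (I), it is charged as the input $p(\tau)$, which has weight one exactly when $\tau<k+N$. Both conditions say $\ell-j\le m-2$, that is, $j>L$. Otherwise the weight is $\theta$. The form at $\eps=0$ is therefore
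\begin{equation}
 w_j\bigl(a+s(k)\bigr)^2+\bigl(b-w_jr_js(k)\bigr)^2
 \label{eq:limit}
\end{equation}
plus the squares of all the other decision variables, each with weight one or $\alpha$.

Its Hessian in the decision variables is positive definite. Hence the minimizer is linear in $\zeta$, with a coefficient matrix that is continuous at $\eps=0$. By \eqref{eq:limit}, the limit of $s(k)$ is the ideal move.

The update of $\zeta$ depends only on $\zeta$ and $s(k)$, with coefficients independent of $\eps$. The $D\ell$ steps of the reference run thus converge to $D$ ideal rounds, each starting from $a=0$. Lemma~\ref{lem:round} gives $\gamma(\eps)\to g^D$. Finally, the new variables stay bounded along the run. So do all planned $s(t)$ and, by \eqref{eq:substitution}, all planned $v(t)$. Multiplying by $\eps$ proves the last assertion.
\end{proof}

We now fix the remaining parameters. Put
\[
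 \pi=1+(N-1)\eps^2+\alpha\eps^2(T-N+2).
\]
Test $\eps=1,\frac12,\frac13,\ldots$ until $\pi\le2$, $\mu\gamma(\eps)\ge1+3/\omega$, and all optimal plans of the reference run respect the input bounds. These tests use exact rational arithmetic and do not involve $E$. The search terminates by \eqref{eq:rounds} and Lemma~\ref{lem:limit}. Write $\gamma=\gamma(\eps)$, and choose a rational $E$ with
\begin{equation}
 E\tp E=\nu I,\qquad \nu=\mu\gamma-1-\frac{1+\pi}{\omega}\ge0.
 \label{eq:tuning}
\end{equation}
This choice uses the exact gain $\gamma$, so no approximation error remains in what follows.

Let $f_t$ be the closed-loop step of the constrained controller at phase $t$, and let $\Phi=f_T\circ\cdots\circ f_0$. Let $\mathcal S$ be the set of phase-$0$ states with $\mathbf b\in\B_n$ and all other registers zero. We write its elements as $(\mathbf b,q)$.

\begin{proposition}[Exact period map]
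\label{prop:period}
The map $\Phi$ sends every state into $\mathcal S$. On $\mathcal S$,
\begin{equation}
 \Phi(\mathbf b,q)=\bigl(z,\ (\mu\gamma A\mathbf b-z,\ \gamma B\mathbf b,\ Ez)\bigr),
 \label{eq:period}
\end{equation}
where $z=\sat(A\mathbf b)$.
\end{proposition}

\begin{proof}
The first assertion follows from \eqref{eq:gate} and $z\in\B_n$.

Start at $(\mathbf b,q)\in\mathcal S$. Whatever inputs are applied at phases $0,\ldots,N-1$, channel $i$ reaches phase $N$ with $\zeta=(0,b_i,0,\ldots,0)$. By linearity, its unconstrained optimal input sequences at the move phases are $b_i$ times those of the reference run. Since $|b_i|\le1$, they respect the bounds and hence also solve the constrained problems. The remaining phases before $T$ cannot change $b$. Phase $T$ is thus reached with $b$-registers $\gamma\mathbf b$.

At phase $T$, the predicted successor states have phases $0,\ldots,N-1$. No move occurs in this horizon, so their $b$-registers equal $z$, and their other registers do not depend on $z$. By \eqref{eq:b-weight}, the $b$-registers contribute $\pi\|z\|^2$ to the objective. The block $q$ has weight $\omega$. The terms involving $z$ are therefore
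\[
 (1+\pi+\omega\nu)\|z\|^2+\omega\|\mu\gamma A\mathbf b-z\|^2.
\]
By \eqref{eq:tuning}, $1+\pi+\omega\nu+\omega=\omega\mu\gamma$. Up to a constant, these terms equal $\omega\mu\gamma\|z-A\mathbf b\|^2$. The minimizer over $\B_n$ is $\sat(A\mathbf b)$, and \eqref{eq:gate} gives \eqref{eq:period}.
\end{proof}

\subsection{A time-invariant instance}

We remove the period by the standard cyclic reformulation \cite{BittantiColaneri2000}. Stack one state and one input for each phase, and define
\begin{equation}
 x_{k+1}^{(t+1)}=F_tx_k^{(t)}+G_tu_k^{(t)},\qquad t=0,\ldots,T,
 \label{eq:cyclic}
\end{equation}
with superscripts modulo $T+1$. Keep all input bounds, and take $Q=I$, $R=I$, $P=\operatorname{diag}(P_t)$, and $K=\operatorname{diag}(K_t)$. There are no state or terminal constraints. Call this time-invariant instance $\mathcal I(A)$. Zero input is feasible at every state.

\begin{lemma}[Stability under cyclic reformulation]
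\label{lem:cyclic}
The closed loop of $\mathcal I(A)$ is globally asymptotically stable if and only if $\Phi$ is. The same holds if the bounds are removed from both controllers.
\end{lemma}

\begin{proof}
The objective and the constraints of $\mathcal I(A)$ separate into $T+1$ problems. Problem $t$ contains the blocks $x_{i|k}^{(t+i)}$ and $u_{i|k}^{(t+i)}$, and is the periodic MPC problem at phase $t$. The closed loop is therefore $x_{k+1}^{(t+1)}=f_t(x_k^{(t)})$.

By Lemma~\ref{lem:growth}, $\|f_t(x)\|\le C_0\|x\|$ for some $C_0\ge1$. Each initial block reaches phase $0$ within $T$ steps, and from then on its values at phase $0$ follow $\Phi$. Before the first visit and between visits, its norm grows by at most the factor $C_0^{T}$. Convergence and Lyapunov stability thus pass from $\Phi$ to $\mathcal I(A)$. Conversely, on states supported in block $0$, the $(T+1)$st iterate of the closed loop is $\Phi$. None of this depends on the presence of the bounds.
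\end{proof}

\begin{theorem}[Undecidability with a prescribed terminal decrease]
\label{thm:hard}
Fix $N\ge1$ and positive rationals $\alpha,\beta$ satisfying (S) or (I). Global asymptotic stability is undecidable for the rational instances in $\mathcal C_N(\alpha,\beta)$ with all of the following properties:
\begin{enumerate}
\item $F$ and $F_K$ are nilpotent, $Q=I$, $R=I$, and \eqref{eq:decrease} holds with equality.
\item There are no state or terminal constraints. In case (S), $K=0$ and the constraint is $\|u\|_\infty\le1$. In case (I), the constraints are $|u_j|\le1$ for the components $j$ in which $K$ has a zero row.
\item The closed loop is locally exponentially stable.
\end{enumerate}
\end{theorem}

\begin{proof}
The instance $\mathcal I(A)$ is rational and computable from $A$. Every trajectory under zero input or under $K$ vanishes in finite time, so $F$ and $F_K$ are nilpotent. By \eqref{eq:tail},
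\[
 P-F_K\tp PF_K=\alpha I+\beta K\tp K.
\]
The only unconstrained inputs are the inputs $p$, and these are exactly the inputs used by $K$. This proves \eqref{eq:invariance} and the first two properties.

Suppose that \eqref{eq:source} is globally asymptotically stable. By Proposition~\ref{prop:period}, one application of $\Phi$ takes any state into $\mathcal S$, and it increases the norm by at most a constant factor. Thereafter $\mathbf b$ follows \eqref{eq:source}, and $\|q\|$ is at most a constant times the previous $\|\mathbf b\|$. Hence $\Phi$ is globally asymptotically stable. Conversely, if $\Phi$ is globally asymptotically stable, then \eqref{eq:period} shows that \eqref{eq:source} is asymptotically stable on $\B_n$. This box is a neighborhood of the origin that every trajectory enters in one step, so the stability is global. By Lemma~\ref{lem:cyclic}, $\mathcal I(A)$ is globally asymptotically stable if and only if \eqref{eq:source} is.

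By Lemma~\ref{lem:growth}, no bound is active near the origin. There $\Phi$ agrees with the linear period map of the unconstrained controller. By Proposition~\ref{prop:period}, this linear map has its range in the span of $\mathcal S$. On that span it has the form $(\mathbf b,q)\mapsto(A\mathbf b,M\mathbf b)$ for some matrix $M$. Its nonzero eigenvalues are thus those of $A$. By Lemma~\ref{lem:cyclic}, the unconstrained closed loop is Schur stable if and only if $A$ is. The third property therefore holds for all Schur stable $A$, and Theorem~\ref{thm:source}, restricted to such matrices, completes the proof.
\end{proof}

\begin{corollary}[Sharpness without constraints]
If \eqref{eq:threshold} fails, then $\mathcal C_N(\alpha,\beta)$ contains an unconstrained instance whose closed-loop matrix has spectral radius greater than one.
\end{corollary}

\begin{proof}
Increase $\alpha,\beta$ as in the proof of Theorem~\ref{thm:main}. Take $n=1$ and $A=2$, and remove the bounds from $\mathcal I(A)$. By the preceding proof, the period map has the eigenvalue $2$.
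\end{proof}

\section{Summary and conclusions}

We have determined how far the undecidability of linear MPC stability extends toward the standard terminal decrease condition. Suppose that a stabilizing linear controller keeps the terminal set admissible and invariant. It then suffices that the terminal cost decrease by the fraction $(N-1)/N$ of the state cost plus the fraction $N/(N+1)$ of the input cost. Lowering either fraction by any amount makes the decision problem undecidable, however large the other one is. This happens even for nilpotent plants with input bounds only, and for controllers that pass the local eigenvalue test.

\emph{Among the classes $\mathcal C_N(\alpha,\beta)$, stability is decidable only where every instance is stable.} The horizon has a definite role in this: for a fixed fraction $\theta<1$, the guarantee holds for $N\le\theta/(1-\theta)$, and every longer horizon gives an undecidable problem. This is consistent with the stabilizing effect of long horizons on a given plant, because the hard plants depend on $N$.

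The dimensions in our reduction grow with the source matrix and as the threshold is approached, and its terminal gain is not the LQR gain. We have not determined the boundary for a prescribed state dimension, or for constrained designs whose terminal weight is a multiple of the Riccati solution.

\end{document}
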